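# Negative Results for Equivalence Queries with Arbitrary Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove negative results for equivalence queries that hold for every representation of hypotheses and use no complexity assumption. If hypotheses have length polynomial in $s$, identifying $s$-state deterministic automata takes almost as many queries as enumerating them, even when counterexamples have polynomial length. For $q$ queries and counterexamples of length $m$, we show that the optimal hypothesis length is $\Theta(sm\log s/\log q)$ over a wide range of parameters. The same bound holds for nondeterministic automata, context free grammars and circuits, even with membership queries. For a general finite class, the total length of the queries is governed by the dual VC dimension.

**Keywords.** Exact identification, equivalence queries, representation-independent lower bounds.

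## 1. Introduction

Can a deterministic finite automaton (dfa) be identified from equivalence queries alone, if the learner may write its hypotheses in any language it likes? With membership queries, an $s$-state dfa can be found using hypotheses of at most $s$ states, however long the counterexamples are (Angluin, 1987). Without them, Angluin (1990) ruled out polynomial time identification of dfas, nondeterministic automata (nfas), context free grammars (cfgs), and DNF and CNF formulas. Her proofs are unconditional, but each is tied to one form of hypothesis. Negative results covering all forms have rested on unproved assumptions.

We show that there is an unconditional obstacle that no form of hypothesis avoids. Let $s$ be the size of the target, $m$ a bound on the length of counterexamples, and $q$ the number of queries.

1. Hypotheses of length polynomial in $s$ force $q\ge s^{(1-\epsilon)s}$ for dfas, already for polynomial $m$. Trying every dfa in turn takes $s^{(1+o(1))s}$ queries. Hypotheses of length $\mathrm{poly}(s)\,m^\gamma$ still force $s^{\Omega(s)}$ queries, for every $\gamma<1$ (Theorem 9).
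2. From polynomial to nearly exponential $q$, the best possible hypothesis length for dfas is $\Theta(sm\log s/\log q)$ bits (Theorem 11).
3. For nfas, cfgs and circuits, the same bound holds even with membership queries (Theorems 13 and 16).
4. A class with descriptions of polynomial length can be identified by polynomially many queries of polynomial length, in some representation, if and only if its dual VC dimension is polynomial (Corollary 18).

Angluin's definition of polynomial time lets hypotheses grow polynomially with $m$. We do not rule out such learners for arbitrary representations, and this cannot be done, because linear growth is enough (Theorem 3). Our results show that linear growth is also necessary.

## 2. Equivalence queries and the length of hypotheses

If hypotheses cost nothing, the halving algorithm identifies a finite class $C$ after at most $\log|C|$ counterexamples (Littlestone, 1988). Bshouty, Cleve, Gavaldà, Kannan and Tamon (1996) replace its hypothesis by the majority vote of a sample of concepts. Hanneke, Livni and Moran (2021) bound the size of the vote by the dual VC dimension, following Moran and Yehudayoff (2016). We will see that for our classes no representation does much better than these votes.

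For a *given* class of hypotheses, query complexity is characterized by fingerprints, certificates and consistency dimensions (Gavaldà, 1994; Hellerstein, Pillaipakkamnatt, Raghavan & Wilkins, 1996; Balcázar, Castro, Guijarro & Simon, 2002; Chase & Freitag, 2020). Hellerstein, Kletenik, Sellie and Servedio (2012) give a tradeoff between the number and the size of DNF hypotheses.

Hardness for general hypotheses is known under cryptographic assumptions (Kearns & Valiant, 1994; Angluin & Kharitonov, 1995; Daniely & Vardi, 2021). With limits on hypothesis size or sample size, some hardness results follow from the hardness of NP (Hirahara, 2022; Blanc, Koch, Strassle & Tan, 2025).

The closest unconditional results concern memory. They apply to learning from random examples (Raz, 2016) and to prediction with expert advice (Woodruff, Zhang & Zhou, 2023; Peng & Rubinstein, 2023). Brown, Bun, Feldman, Smith and Talwar (2021) show that accurate models for certain statistical tasks must memorize their training data. Our learners have unlimited time and memory, and our targets have short exact descriptions. Only the queries are limited.

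## 3. The basic idea

Fix a long string $u$. A small automaton cannot store $u$, but it can store a hash value of $u$ and accept the strings with that hash value. If the hash function is random, the automaton always accepts $u$ and rarely accepts any other given string.

A teacher whose target is this automaton can therefore pretend, for a very long time, that the target is $\{u\}$. It answers each hypothesis with a string on which the hypothesis differs from $\{u\}$. Such a string is an approximate fingerprint in Angluin's sense. To stop this, the learner must propose a hypothesis that singles out $u$. But there are more long strings than short hypotheses, so for some $u$ it cannot.

This argument uses nothing about the hypotheses except their number. It exploits the gap between storing a set approximately and storing it exactly, familiar from Bloom (1970) filters. A second argument, based on intersecting families of sets, raises the number of queries almost to the size of the class.

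## 4. Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. The alphabet is $\{0,1\}$.

### 4.1. Concepts and hypotheses

A *concept* on a domain $X$ is a function $X\to\{0,1\}$. A *representation of hypotheses* assigns a concept to every binary string $h$. We write $h(x)$ for its value at $x$ and $|h|$ for the length of $h$. The assignment need not be computable, and it may depend on all parameters of the problem.

The *size* of a dfa is its number of states. The size of an nfa is its number of transitions. The size of a cfg in Chomsky normal form is its number of productions. Let $\mathrm{DFA}(s,m)$, $\mathrm{NFA}(s,m)$ and $\mathrm{CFG}(s,m)$ be the concepts of size at most $s$, restricted to strings of length at most $m$. Each class has $2^{O(s\log s)}$ members.

### 4.2. Identification

A teacher holds a target $c\in C$. An *equivalence query* $h$ is answered *yes* if $h$ and $c$ agree on $X$. Otherwise the teacher chooses and returns a point where they differ. A *membership query* $x$ is answered by $c(x)$. A learner is any strategy, possibly randomized, and it *succeeds* when it receives *yes*. A final output is counted as one more query.

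The class $C$ is *$(q,\ell)$-learnable* if there are a representation and a learner that uses at most $q$ equivalence queries, each of length at most $\ell$, and succeeds with probability at least $2/3$ for every target and teacher. Let $\mathrm{Len}_q(C)$ be the least such $\ell$. Define $\mathrm{Len}^+_q(C)$ in the same way, allowing any of the $q$ queries to be a membership query. Clearly $\mathrm{Len}^+_q(C)\le \mathrm{Len}_q(C)$.

### 4.3. Consensus

A partial function $g$ from $X$ to $\{0,1\}$ is an *$\alpha$-consensus* of $C$ if there is a random concept $c\in C$ such that

$$\Pr[c(x)\ne g(x)]\le\alpha\qquad\text{for each } x \text{ in the domain of } g.$$

The next lemma is a probabilistic form of Angluin's adversary argument; compare Balcázar et al. (2002).

LEMMA 1. Let $g$ be an $\alpha$-consensus of $C$, and suppose that no hypothesis available to the learner extends $g$. Then for some target and teacher, the learner succeeds within $q$ equivalence queries with probability at most $q\alpha$. If $g$ is total, this remains true with membership queries.

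*Proof.* For each available $h$, fix a point $w_h$ in the domain of $g$ with $h(w_h)\ne g(w_h)$. The teacher returns $w_h$ whenever it is a counterexample, and otherwise gives any legal answer.

Fix the learner's coins. Consider the ideal run in which each hypothesis $h$ is answered by $w_h$ and each membership query $x$ by $g(x)$. This run does not depend on the target, and it involves at most $q$ points. With probability at least $1-q\alpha$, the random concept $c$ agrees with $g$ on all of them. The real run with target $c$ is then the ideal run, which contains no *yes*. Averaging over the coins gives the required target. Q.E.D.

The unsuccessful runs in this proof remain legal if the target is regarded as a language over all strings. Our lower bounds for $\mathrm{DFA}(s,m)$ therefore apply to ordinary identification of dfas, with counterexamples of length at most $m$.

### 4.4. The basic bounds

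Two partial functions *conflict* if they differ at a point where both are defined.

THEOREM 2. If $C$ has $N$ pairwise conflicting $1/(2q)$-consensuses, then $\mathrm{Len}_q(C)>\log N-1$. If they are total, then $\mathrm{Len}^+_q(C)>\log N-1$.

*Proof.* There are fewer than $N$ strings of length at most $\log N-1$, and each extends at most one of the consensuses. Some consensus is therefore extended by none of them. Lemma 1 bounds the success probability by $1/2$. Q.E.D.

Our upper bounds come from the sampling method of Bshouty et al. (1996). We include the calculation.

THEOREM 3. Let $X$ be finite, $|C|\ge2$, and $q\ge(8\log|C|)^2$. Then $C$ can be identified with $q$ equivalence queries, each a majority vote of $t\le 4\log|X|/\log q+2$ members of $C$. Hence $\mathrm{Len}_q(C)\le t\lceil\log|C|\rceil$.

*Proof.* Let $\alpha=1/(4\sqrt q)$, and let $t$ be the least odd integer exceeding $4\log|X|/\log q$. Let $V$ be the set of concepts consistent with the answers so far. Call a value *rare* at $x$ if at most $\alpha|V|$ members of $V$ take it there.

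The majority of $t$ independent uniform members of $V$ takes a rare value at a given point with probability at most $2^t\alpha^{t/2}=q^{-t/4}<1/|X|$. So some such majority takes no rare value, and the learner proposes it. Each counterexample then removes more than $\alpha|V|$ concepts. There can be at most $(\ln|C|)/\alpha\le q/2$ counterexamples. Q.E.D.

## 5. DNF formulas require long hypotheses

We identify an assignment to $n$ variables with the set of variables that it makes true. The size of a formula is its number of occurrences of literals. All results of this section pass to CNF formulas by complementation.

### 5.1. A set that defeats every short hypothesis

Let $A$ be a random subset of $[n]$ that contains each element independently with probability $1/4$. The first lemma is a weak form of a bound of Frankl (see Frankl & Tokushige, 2018). We prove it by the coupling method of Marton (1986).

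LEMMA 4. If every two members of a family $\mathcal B$, equal or not, share at least $t$ elements, then $\Pr[A\in\mathcal B]\le e^{-t}$.

*Proof.* Let $\delta=\Pr[A\in\mathcal B]>0$. We generate $A'$ and $A''$ one element at a time, each with the law of $A$ conditioned on $\mathcal B$. Let $a_i$ be the conditional probability that $i\in A'$ given $A'\cap[i-1]$, and define $b_i$ likewise for $A''$. Draw a fresh uniform $\xi\in[0,1]$. Put $i$ in $A'$ if $\xi<a_i$, and in $A''$ if $\xi>1-b_i$.

Since $a-1/2\le(a-1/4)^2$ for all real $a$, the probability that $i$ enters both sets is

$$\max(0,a_i+b_i-1)\le(a_i-1/4)^2+(b_i-1/4)^2.$$

Pinsker's inequality and the chain rule for relative entropy give $\mathbb E\sum_i2(a_i-1/4)^2\le\ln(1/\delta)$, and the same holds for the $b_i$. Thus $t\le\mathbb E|A'\cap A''|\le\ln(1/\delta)$. Q.E.D.

LEMMA 5. Fix any representation of hypotheses on the subsets of $[n]$. There is a set $A$ with $|A|\ge\lfloor n/4\rfloor$ such that every hypothesis $h$ that accepts $A$ also accepts a set $S$ with $|S\cap A|<2(|h|+1)$.

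*Proof.* Let $\mathcal B_h$ be the family of sets $A$ for which $h$ violates this conclusion. Then $h$ accepts every member of $\mathcal B_h$, so any two members share at least $2(|h|+1)$ elements. By Lemma 4, the random set lies in some $\mathcal B_h$ with probability at most

$$\sum_{j\ge0}2^je^{-2(j+1)}=\frac1{e^2-2}<\frac15.$$

The median of its size is at least $\lfloor n/4\rfloor$, so a suitable set exists. Q.E.D.

### 5.2. A single term

LEMMA 6. Let $n>16(\ell+1)$, and fix any representation. The class of conjunctions of at most $k$ of the $n$ variables has an $\alpha$-consensus, with $\alpha=(16(\ell+1)/n)^k$, that no hypothesis of length at most $\ell$ extends.

*Proof.* Take $A$ from Lemma 5, so that $|A|\ge n/8>2(\ell+1)$. Put $g(A)=1$, and put $g(S)=0$ whenever $|S\cap A|<2(\ell+1)$. By the choice of $A$, no hypothesis of length at most $\ell$ extends $g$.

Let $c$ be the conjunction of $k$ independent uniform elements of $A$. It always accepts $A$. It accepts a set $S$ with $g(S)=0$ with probability $(|S\cap A|/|A|)^k\le\alpha$. Q.E.D.

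Lemmas 1 and 6 give the following.

COROLLARY 7. If the DNF formulas of size at most $s$ on $n$ variables are $(q,\ell)$-learnable, then $q\ge\frac23\bigl(n/(16(\ell+1))\bigr)^s$.

### 5.3. Many terms

THEOREM 8. Let $s\ge32$, $n\ge2\log s$, and $s\le q\le2^{s/8}$. The class $C$ of DNF formulas of size at most $s$ on $n$ variables satisfies

$$\mathrm{Len}_q(C)>\frac{sn}{192\log q}-1.$$

*Proof.* Let $k=\lceil3\log(2q)\rceil$. Then $k\le4\log q$ and $2k\le s$. Let $M=2^b$ be the largest power of two not exceeding $s/(2k)$, so that $b\le\log s\le\min(k,n/2)$. Write an assignment as $(a,v)$, with an address $a$ of $b$ bits and data $v$ of $n'=n-b$ bits.

A Hamming ball of radius $n'/4$ contains at most an $e^{-n'/8}$ fraction of $\{0,1\}^{n'}$. Greedy choice therefore gives a set $\mathcal U$ of at least $2^{n'/6}$ strings at pairwise distances greater than $n'/4$.

Choose $u_a\in\mathcal U$ for each address $a$. For $v\in\mathcal U$, let $g(a,v)$ be 1 if $v=u_a$ and 0 otherwise. Different choices give conflicting functions.

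Form a random formula with one term for each $a$. The term tests the address, and tests agreement with $u_a$ at $k$ independent uniform data positions. The size is at most $M(b+k)\le s$. The formula accepts every $(a,u_a)$, and it accepts any other point of the domain of $g$ with probability at most $(3/4)^k\le1/(2q)$. Theorem 2 applies with $\log N\ge Mn/12>sn/(48k)$. Q.E.D.

When $(8\log|C|)^2\le q\le2^n$, Theorem 3 matches this bound within a factor $O(\log n)$.

## 6. Dfas require long hypotheses

### 6.1. Short hypotheses force enumeration

Up to isomorphism, there are at most $j^{2j}2^j/(j-1)!$ dfas with $j$ states, all reachable. Enumeration therefore identifies an $s$-state dfa in $s^{(1+o(1))s}$ queries. The case $\gamma=0$ below shows that this exponent is optimal for every representation.

THEOREM 9. Fix $\lambda\ge0$, $0\le\gamma<1$, and $0<\epsilon<1-\gamma$. There is a polynomial $m=m(s)$ such that, for all large $s$, if $\mathrm{DFA}(s,m)$ is $(q,s^\lambda m^\gamma)$-learnable then

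$$q\ge s^{(1-\gamma-\epsilon)s}.$$

*Proof.* We encode conjunctions as dfas, in the manner of Pitt and Warmuth (1990), while wasting very few states. Fix an integer $d>(\lambda+3)/\epsilon$, and put

$$m=s^{d+2},\qquad p=\lfloor s/\log s\rfloor,\qquad k=\lfloor(s-2p)/d\rfloor,\qquad n=p^d.$$

Name the $n$ variables by the vectors in $\{0,\dots,p-1\}^d$. A set $S$ satisfies the conjunction of variables $z_1,\dots,z_k$ exactly when the clause

$$(z_{j1}\ne v_1)\vee\dots\vee(z_{jd}\ne v_d)$$

holds for every $j\in[k]$ and every $v\notin S$.

Let $b=\lceil\log s\rceil$, and use the first $kd$ strings of length $b$ as addresses $a_{ji}$. Encode the test $z_{ji}\ne v_i$ as $a_{ji}1^{v_i}0f$, where the flag $f$ is 1 if $i=d$ and 0 otherwise. Let $w_S$ list all the clauses for $S$ in a fixed order. The map $S\mapsto w_S$ is injective and does not depend on the $z_j$. Also $|w_S|\le kdn(b+p+1)\le m$.

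The dfa has one state for each proper prefix of an address, at most $kd+b$ in all. The empty prefix is the start state and the only accepting state. Completing $a_{ji}$ leads to counter state $z_{ji}$, one of $p$ shared states that count down as 1s are read. In this way the dfa compares $z_{ji}$ with $v_i$.

If they are equal, it reads the flag, returning to the start on 0 and entering a dead state on 1. If they are unequal, it skips through the next flag 1 and returns to the start. Skipping takes $b+2$ states. The total is at most $kd+p+2b+4\le s$. The dfa accepts $w_S$ exactly when $S$ satisfies the conjunction.

A representation on strings induces one on sets, by $S\mapsto h(w_S)$. Let $\ell=\lfloor s^\lambda m^\gamma\rfloor$. For large $s$,

$$n/(16(\ell+1))\ge s^{(1-\gamma)d-\lambda-3}>1.$$

Transfer the consensus of Lemma 6 along $S\mapsto w_S$ and apply Lemma 1. This gives $q\ge\frac23s^{((1-\gamma)d-\lambda-3)k}$. Since $k=(1-o(1))s/d$, the theorem follows from the choice of $d$. Q.E.D.

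### 6.2. A small machine that hashes long strings

To find the exact hypothesis length, we need an automaton that hashes strings far longer than its number of states. We use polynomial hashing, in the spirit of Karp and Rabin (1987), with an encoding of constant rate.

Let $r\ge1$, let $L=2^r$, and let $F$ be a field of characteristic two with $p$ elements. For $z=(z_0,\dots,z_{r-1})$ and $0\le t<L$, let $z^{(t)}$ be the product of those $z_j$ for which bit $j$ of $t$ is 1. For $u=u_0\cdots u_{L-1}\in\{0,1\}^L$, define

$$P_u(z)=\sum_{t<L}u_tz^{(t)}.$$

If $u\ne v$, then $P_u+P_v$ is a nonzero polynomial of total degree at most $r$. For uniform $z\in(F\setminus\{0\})^r$, the Schwartz–Zippel lemma (Schwartz, 1980) gives

$$\Pr[P_u(z)=P_v(z)]\le r/(p-1).\tag{1}$$

A *token of level $j$* is a data bit followed by $1^j0$. Let $\nu(t)$ be the exponent of 2 in $t$. The encoding $\langle u\rangle$ consists of $L$ tokens, where token $t$ has data bit $u_t$ and level $\nu(t+1)$. Its length is $3L-1$.

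LEMMA 10. For each $z\in(F\setminus\{0\})^r$ there is a deterministic machine $G_z$ with $p(r+2)$ states, and with entry states and exit transitions indexed by $F$, that has the following property. Started at entry $x$ on input $\langle u\rangle$, it takes exit $x+P_u(z)$ on the last symbol.

*Proof.* Put $y_j=z_0\cdots z_{j-1}/z_j$ for $j<r$, and $y_r=z_0\cdots z_{r-1}$. The states are the entries $[x]$ and the pairs $[x,j]$, for $x\in F$ and $0\le j\le r$.

A data bit $a$ takes $[x]$ to $[x+a,0]$. For $j<r$, state $[x,j]$ goes to $[x,j+1]$ on 1 and to $[y_jx]$ on 0. State $[x,r]$ takes exit $y_rx$ on 0.

Binary incrementation gives $z^{(t+1)}y_{\nu(t+1)}=z^{(t)}$ for $t<L-1$. By induction, the state $[x_t]$ reached after $t<L$ tokens satisfies

$$z^{(t)}x_t=x+\sum_{i<t}u_iz^{(i)}.$$

The last token has level $r$, and $y_r=z^{(L-1)}$. The exit taken is therefore $x+P_u(z)$. Q.E.D.

In the automata built below, all unspecified transitions lead to a dead state.

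### 6.3. The exact length

Fix $0<\epsilon<1$, and let $K$ be a sufficiently large constant depending on $\epsilon$. Call $(s,q,m)$ *admissible* if

$$s\ge K,\qquad s^3\le q\le2^{s^{1-\epsilon}},\qquad K\log q\le m\le2^{s^{\epsilon/4}}.$$

Implied constants may depend on $\epsilon$. Let $p$ be the power of two with $s^{\epsilon/2}\le p<2s^{\epsilon/2}$, and let

$$k=\left\lceil\frac{10\log(2q)}{\epsilon\log s}\right\rceil=\Theta\!\left(\frac{\log q}{\log s}\right).$$

For every $r\le\log m$ we have $r/(p-1)\le s^{-\epsilon/5}$, and

$$\left(\frac r{p-1}\right)^{k/2}\le\frac1{2q},\qquad kp(r+2)=O(s^{1-\epsilon/4}).\tag{2}$$

Let $M$ be the largest power of two not exceeding $s/(8k)$. We keep $p$, $k$ and $M$ through Section 7.1.

THEOREM 11. For admissible $(s,q,m)$,

$$\mathrm{Len}_q(\mathrm{DFA}(s,m))=\Theta\!\left(\frac{sm\log s}{\log q}\right).$$

*Proof.* The upper bound follows from Theorem 3.

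For the lower bound, let $L=2^r$ be the largest power of two not exceeding $m/(8k)$. Admissibility gives $L\ge4$. Consider $k$-tuples of $L$-bit strings. At most $2^k2^{Lk/2}$ tuples differ from a given one in fewer than $k/2$ components. Greedy choice thus gives a set $\mathcal U$ of at least $2^{Lk/4}$ tuples, any two of which differ in at least $k/2$ components.

Choose distinct addresses $a_{ij}$ of length $b=\lceil\log(Mk)\rceil$, for $i\in[M]$ and $j\in[k]$. For $V\in\mathcal U$, put

$$w(i,V)=a_{i1}\langle V_1\rangle\,a_{i2}\langle V_2\rangle\cdots a_{ik}\langle V_k\rangle.$$

These strings are distinct. They have length at most $kb+3kL\le m$, because $kb=O(\log q)$ and $K$ is large.

Given $U_1,\dots,U_M\in\mathcal U$, let $g(w(i,V))$ be 1 if $V=U_i$ and 0 otherwise. These $|\mathcal U|^M$ partial functions conflict pairwise. We show that each is a $1/(2q)$-consensus.

Choose $z^1,\dots,z^k$ independently and uniformly from $(F\setminus\{0\})^r$. Build a dfa from the machines $G_{z^j}$ and a binary tree that reads $b$ bits. The root is the start state and the only accepting state. The transition completing $a_{ij}$ leads to entry $P_{U_{ij}}(z^j)$ of $G_{z^j}$. Exit 0 of each machine returns to the root. The tree has fewer than $2Mk\le s/4$ states, so by (2) the dfa has at most $s$ states.

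By Lemma 10, it accepts $w(i,V)$ exactly when $P_{V_j}(z^j)=P_{U_{ij}}(z^j)$ for all $j$. This is certain if $V=U_i$. Otherwise it has probability at most $1/(2q)$, by (1), (2) and independence. Theorem 2 now applies with

$$\log N\ge MLk/4>sm/(1024k)=\Omega(sm\log s/\log q).$$

Q.E.D.

In particular, if $q$ is polynomial in $s$, some hypothesis must have $\Omega(sm)$ bits, although the target has only $O(s\log s)$.

### 6.4. Automata as hypotheses

The same machine gives the exact tradeoff in the setting that Angluin studied. Taking $m=s^2$ and $q=\lfloor2^{s^{1-\epsilon}}\rfloor$ below recovers her negative results for dfas and nfas.

THEOREM 12. Let $(s,q,m)$ be admissible. To identify $\mathrm{DFA}(s,m)$ with $q$ equivalence queries, hypotheses with $s^{\Theta(m/\log q)}$ states are necessary and sufficient, whether they are dfas or nfas.

*Proof.* A majority of $t$ dfas is computed by their product, so Theorem 3 gives sufficiency.

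Keep $L$ and $\mathcal U$ from the last proof. For $U,V\in\mathcal U$, let

$$w(U,V)=\langle U_1\rangle\langle V_1\rangle\cdots\langle U_k\rangle\langle V_k\rangle.$$

This string has length less than $6kL\le m$. Let $g(w(U,V))$ be 1 if $U=V$ and 0 otherwise.

For each $j$, take two copies of $G_{z^j}$, and join each exit of the first to the same entry of the second. Chain these $k$ pairs, entering each at 0 and leaving by exit 0, and accept after the last. By (1) and (2), this random dfa has at most $s$ states and shows that $g$ is a $1/(2q)$-consensus.

Suppose that an nfa with $S$ states extends $g$. For each $U$, record the states at the $2k-1$ internal block boundaries on an accepting path for $w(U,U)$. If $U\ne V$ had the same record, the nfa would accept $w(U,V)$. Hence $S^{2k}\ge|\mathcal U|$, and so $S\ge2^{L/8}=s^{\Omega(m/\log q)}$. Lemma 1 applies to all smaller nfas. Q.E.D.

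## 7. Nfas, cfgs and circuits require long hypotheses even with membership queries

For dfas, membership queries remove all dependence of the hypothesis length on $m$ (Angluin, 1987). For the classes of this section they save at most a constant factor.

### 7.1. Nfas and cfgs

THEOREM 13. Let $(s,q,m)$ be admissible, and let $C$ be $\mathrm{NFA}(s,m)$ or $\mathrm{CFG}(s,m)$. Then both $\mathrm{Len}^+_q(C)$ and $\mathrm{Len}_q(C)$ are $\Theta(sm\log s/\log q)$.

We need total consensuses, so we must control strings that are not valid encodings. An nfa can guess where an encoding goes wrong, as in Meyer and Stockmeyer (1972). Let

$$W=\{a\langle u\rangle: a\in\{0,1\}^b,\ u\in\{0,1\}^{2^r}\}.$$

LEMMA 14. $W$ is the intersection of the languages of $r+1$ dfas, each with $O(b+r)$ states.

*Proof.* One dfa checks that the input consists of $b$ bits followed by tokens of level at most $r$, and that the last token and no other has level $r$. For each $j<r$, another dfa considers only the tokens of level at least $j$. It checks that they form consecutive pairs, each a token of level $j$ followed by one of greater level. This takes a token parser and one extra bit.

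Every string of $W$ passes these checks. Conversely, suppose that a string passes. By downward induction on $j$, its levels that are at least $j$ form the sequence $\nu(2^j),\nu(2\cdot2^j),\nu(3\cdot2^j),\dots,\nu(2^r)$. The case $j=0$ says that the string lies in $W$. Q.E.D.

*Proof of Theorem 13.* Theorem 3 gives the upper bound. Let $b=\log M$, and let $L=2^r$ be the largest power of two not exceeding $m/4$. The strings of $W$ then have length at most $m$.

Choose any $u_a\in\{0,1\}^L$ for each address $a\in\{0,1\}^b$. Let $g$ reject the $M$ strings $a\langle u_a\rangle$ and accept every other string. There are $2^{ML}$ distinct total functions of this kind.

Let $D_z$ be the dfa that reads $a$ with a binary tree, enters $G_z$ at $P_{u_a}(z)$, and moves to an accepting state on exit 0. For independent uniform $z^1,\dots,z^k$, let $c$ reject exactly those strings of $W$ that every $D_{z^j}$ accepts. Then $c$ always agrees with $g$ outside $W$ and on the strings $a\langle u_a\rangle$. On any other string it disagrees with probability at most $1/(2q)$, by (1) and (2).

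The language $c$ is the union of the complements of $k+r+1$ dfas. Their total number of states is

$$k(M+p(r+2)+1)+O(r(b+r))\le s/8+o(s).$$

Adding a new start state gives an nfa for $c$ with at most $s/3$ transitions. The usual conversion to a grammar in Chomsky normal form uses at most two productions per transition and three more. Thus $c$ belongs to both classes.

Theorem 2 applies with $\log N=ML>sm/(128k)$. Q.E.D.

Every target in this proof accepts all strings longer than $m$, so membership queries about longer strings are of no use either. Taking $m=s^\lambda$ and the largest admissible $q$ gives the following.

COROLLARY 15. Fix an integer $\lambda\ge1$. For large $s$, no learner with hypotheses of length at most $s^\lambda$, in any representation, identifies the nfas or the cfgs of size $s$ using $2^{s^{1-\epsilon}}$ membership and equivalence queries. Counterexamples of length at most $s^\lambda$ suffice to defeat it.

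### 7.2. Circuits

THEOREM 16. Let $n$ be large, $s\ge n^2$, and $s^3\le q\le2^{n/4}$. For the class $C$ of circuits with $n$ inputs and at most $s$ binary gates, both $\mathrm{Len}^+_q(C)$ and $\mathrm{Len}_q(C)$ are $\Theta(sn\log s/\log q)$.

*Proof.* Since $\log|C|=O(s\log s)$, Theorem 3 gives the upper bound.

Let $k=\lceil\log(2q)\rceil$, and split the input as $(a,v)$, where $a$ has $b$ bits. Choose any strings $u_a\in\{0,1\}^{n-b}$, and let $g$ accept exactly the points $(a,u_a)$. For a uniform $k\times(n-b)$ matrix $R$ over $\mathbb F_2$, let $c$ accept $(a,v)$ when $Rv=Ru_a$. At every point, $c$ differs from $g$ with probability at most $2^{-k}\le1/(2q)$.

Computing $Rv$ and making the comparison take at most $k(n+2)\le s/2$ gates. Every Boolean function of $b$ bits has a circuit with $O(2^b/b)$ gates (Lupanov, 1958), so the table $a\mapsto Ru_a$ takes $O(k2^b/b)$ gates. We may therefore take $2^b=\Theta((s/k)\log(s/k))$.

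Here $s/k\ge\sqrt s$ and $b\le2\log s\le n/6$. Theorem 2 applies with $\log N=2^b(n-b)=\Omega(sn\log s/\log q)$. Q.E.D.

## 8. Which classes require long hypotheses

We now allow any domain and place no bound on counterexamples. Concepts $c_1,\dots,c_d$ are *independent* if for every $S\subseteq[d]$ there is a point $x_S$ accepted by exactly those $c_i$ with $i\in S$. The *dual VC dimension* of $C$ is the largest number of independent concepts in $C$.

Charge $|h|+1$ for an equivalence query $h$. Let $B(C)$ be the least worst-case total charge of a deterministic learner for $C$, over all representations.

THEOREM 17. If $C$ is finite, $|C|\ge2$, and $C$ has dual VC dimension $d$, then

$$\max(d/8,\ \log|C|)\le B(C)\le O\bigl((d+1)\log^2|C|\bigr).$$

*Proof.* Write $B=B(C)$. Different targets need different final hypotheses, so $B\ge\log|C|$.

Take independent concepts $c_1,\dots,c_d$ and an optimal learner. Apply Lemma 5 to the induced representation $S\mapsto h(x_S)$, obtaining $A\subseteq[d]$. If a hypothesis $h$ rejects $x_A$, return $x_A$. This is a counterexample for every $c_i$ with $i\in A$. Otherwise return a point $x_S$ that $h$ accepts and for which $|S\cap A|<2(|h|+1)$. This is a counterexample for every $c_i$ with $i\in A\setminus S$.

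Queries of total charge at most $B$ thus eliminate fewer than $2B$ of these targets. If $2B\le|A|$, some target survives, and the learner does not succeed on it within charge $B$. Hence $2B\ge|A|+1>d/4$.

The upper bound is the sparse majority argument cited in Section 2. Let $V$ be the set of consistent concepts. The sets $\{c\in V:c(x)=1\}$ form a family of VC dimension at most $d$. By Vapnik and Chervonenkis (1971), some list of $O(d+1)$ members of $V$ estimates the density of each of these sets within $1/8$. At every point, the majority vote of the list agrees with at least $3/8$ of $V$. So $O(\log|C|)$ queries suffice, each of length $O((d+1)\log|C|)$. Q.E.D.

COROLLARY 18. Let $C_1,C_2,\dots$ be classes with $\log|C_s|$ polynomial in $s$. They can be identified, in some representation, with polynomially many equivalence queries of polynomial length if and only if their dual VC dimensions are polynomially bounded.

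The corollary also holds for randomized learners, by Lemma 1 and the case $k=1$ of Lemma 6.

COROLLARY 19. For large $s$, the class $C$ of languages of $s$-state dfas satisfies $s!/40\le B(C)\le s!\,2^{O(s)}$.

*Proof.* Enumeration gives the upper bound. For the lower bound we use two facts. First, the fraction of pairs in the alternating group $A_s$ that generate it tends to 1 (Dixon, 1969). Second, suppose that $(\sigma_i,\tau_i)$, for $i\in[d]$, are generating pairs of a finite nonabelian simple group $G$, no two related by an automorphism. Then $(\sigma_1,\dots,\sigma_d)$ and $(\tau_1,\dots,\tau_d)$ generate $G^d$ (Hall, 1936).

For $s\ge7$ the group $A_s$ has $s!$ automorphisms, so for large $s$ we may take $d\ge s!/5$. Let the $i$-th dfa act on $[s]$ by $\sigma_i$ on input 0 and by $\tau_i$ on input 1. State 1 is its start state and its only accepting state. Since $A_s^d$ is finite, each of its elements is induced by a string. These $d$ dfas are therefore independent, and Theorem 17 applies. Q.E.D.

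## 9. Comments

The results also apply to prediction with a bounded number of mistakes. The memory contents of a deterministic predictor form a hypothesis, and feeding it counterexamples turns it into a learner. A predictor for $C$ that makes fewer than $q$ mistakes must therefore carry at least $\mathrm{Len}_q(C)$ bits between trials. For dfas in the range of Theorem 11, a mistake bound polynomial in $s$ requires $\Omega(sm)$ bits.

The teacher's freedom to choose counterexamples is essential. Against teachers that treat the target and the hypothesis symmetrically, hypotheses from the class itself suffice (Braverman, Livni, Mansour, Moran & Nissim, 2026). Our teachers also need not be efficient, since they must search for errors in arbitrary hypotheses.

We prove nothing about running time for general hypotheses of the length given by Theorem 3. The sampling in that theorem can be done with an NP oracle (Bshouty et al., 1996). Ruling out polynomial time identification of dfas with such hypotheses would therefore prove $\mathrm P\ne\mathrm{NP}$.

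Two quantitative questions remain open. One is the factor $\log n$ between the bounds for DNF formulas. The other is whether the exponent $1-\gamma$ in Theorem 9 is optimal for $0<\gamma<1$.
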